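# Approximation algorithms for quadratic programming over the assignment polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of an arbitrary quadratic function over the $n\times n$ doubly stochastic matrices. We give a randomized polynomial-time algorithm that finds a $(1-\Omega(n^{-0.634}))$-minimizer, improving the bound $1-\Omega(n^{-3})$ of Fu, Luo and Ye. The same method approximates the general maximum quadratic assignment problem with nonnegative coefficients within a factor $O(n^{0.586})$. It also approximates Max 2-CSP with nonnegative weights within $O(N^{0.293})$, where $N$ is the number of variables times the alphabet size. This improves the worst-case factor $O(N^{1/3})$ of Charikar, Hajiaghayi and Karloff. All three algorithms round one linear program, whose unknowns include the entropies of a hidden optimal solution.

**Key words.** Quadratic programming, assignment polytope, constraint satisfaction, entropy, randomized approximation algorithm

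## 1. Introduction

Consider the assignment-polytope constrained quadratic program

$$
(QP)\qquad\begin{array}{ll}\text{Minimize}& q(x):=\frac12x^TQx+c^Tx\\[2pt]
\text{Subject to}& x\in\mathcal F:=\{x\in\Re^{n^2}:\ \sum_a x_{ab}=1,\ \sum_b x_{ab}=1,\ x\ge0\}.\end{array}
$$

The data are rational and $Q$ is symmetric. Nothing is assumed about the signs of its entries or eigenvalues. Write $\underline z$ and $\bar z$ for the least and greatest values of $q$ on $\mathcal F$. As in [6], a feasible $x$ is an *$\epsilon$-minimizer* if

$$q(x)-\underline z\le\epsilon(\bar z-\underline z).$$

We say that an algorithm has *ratio* $T$ if it finds a $(1-1/T)$-minimizer.

Fu, Luo and Ye [6] approximated quadratic programs over intersections of ellipsoids, over the box and over $\mathcal F$ by optimizing over an inscribed ellipsoid. A logarithmic ratio is now known for the box [11], and any fixed number of ellipsoids can be handled to high accuracy in polynomial time [3]. Less is known about $\mathcal F$. The ratio in [6] is $O(n^3)$, and it was later sharpened by semidefinite programming; see [14] and the references there. Ratio $O(n)$ can be obtained from linear assignment problems and the reduction in Section 5. We know of no published ratio $o(n)$.

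More is known for maximization with nonnegative coefficients. When $Q$ is the Kronecker product of two nonnegative matrices, Nagarajan and Sviridenko [10] obtained the factor $O(\sqrt n\log^2n)$. Makarychev, Manokaran and Sviridenko [9] improved it to $O(\sqrt n)$. These results do not cover the general form of the problem, due to Lawler [8].

The general form is closely related to Max 2-CSP, where one labels variables so as to maximize a sum of nonnegative pairwise payoffs. Let $N$ be the number of variable–label pairs. To our knowledge, the best worst-case factor for Max 2-CSP in terms of $N$ is $O(N^{1/3})$, due to Charikar, Hajiaghayi and Karloff [4]. Chlamtáč, Manurangsi, Moshkovitz and Vijayaraghavan [5] obtained $N^{1/4+\delta}$ for semi-random instances, using the log-density method of [2].

We give randomized polynomial-time algorithms with the following worst-case guarantees, for every fixed $\delta>0$.

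- For (QP), the ratio is $O(n^{(3-\sqrt3)/2+\delta})$, where $(3-\sqrt3)/2<0.634$ (Section 5).
- For maximum quadratic assignment in Lawler's form with nonnegative coefficients, the factor is $O(n^{2-\sqrt2+\delta})$, where $2-\sqrt2<0.586$ (Section 6).
- For Max 2-CSP with nonnegative weights, the factor is $O(N^{1-1/\sqrt2+\delta})$, where $1-1/\sqrt2<0.293$ (Section 6).

We do not show that these exponents are optimal, and the last one falls short of the semi-random exponent $1/4$. The degree of the running time grows very quickly with $1/\delta$.

Our method is to describe an optimal solution by a random pair of its elements, together with a constant number of further elements obtained by resampling. The relaxation (Section 2) asks for a distribution of these elements and, separately, for the entropies they have in the optimal solution. To round it, we condition on some of the elements. The loss is a sum of two mutual informations, one for each kind of entropy (Section 3). An information inequality shows that this sum is small for some choice of elements (Section 4).

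Several ingredients are borrowed. Rounding by conditioning appears in [1, 2, 12], and conditionally independent copies are the device of Zhang and Yeung [15]. The entropy increment argument with nested budgets follows Tao [13]. Random signs followed by a best response are a standard way to treat signed objectives; see, e.g., [7].

## 2. The packing-constrained QP problem

All three results follow from one theorem. Let $V$ be a set of $N\ge4$ elements with a family of nonempty subsets, called *lines*. Each element lies on one or two lines. A *packing* is a set that meets every line at most once. Let $\kappa$ be an upper bound on the size of a packing.

Let $A\ne0$ be a rational symmetric matrix indexed by $V$, with $A_{ij}=0$ whenever $i$ and $j$ lie on a common line. Put

$$\omega:=\max\Big\{\sum_{i,j\in P}|A_{ij}|:\ P\text{ is a packing}\Big\}.$$

For disjoint sets $R$ and $B$ whose union is a packing, put

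$$W_1:=\sum_{j\in B}\sum_{i\in R}|A_{ij}|,\qquad W_2:=\sum_{j\in B}\Big(\sum_{i\in R}A_{ij}^2\Big)^{1/2}.$$

**Theorem 1** *For every fixed $\delta>0$ there are a constant $c_\delta>0$ and a randomized polynomial-time algorithm that returns such sets $R,B$ with*

$$\mathbb E W_1\ge c_\delta\,N^{-(1-1/\sqrt2)-\delta}\,\omega,\tag{2.1}$$

$$\mathbb E W_2\ge c_\delta\,\kappa^{-(\sqrt3-1)/2}N^{-(2-\sqrt3)/2-\delta}\,\omega.\tag{2.2}$$

The proof is completed in Section 4. Logarithms have base 2, and $\nu:=\log N$.

### 2.1. A linear programming relaxation

We first build a set of formal *nodes*. Let $\mathcal N_0=\{u,v\}$. To obtain $\mathcal N_{d+1}$ from $\mathcal N_d$, add for each pair of subsets $C,T\subset\mathcal N_d$ a fresh set $T'$ in bijection with $T$. We call $T'$ a *copy of $T$ over $C$*. Let $\mathcal N=\mathcal N_D$, where $D$ depends only on $\delta$ and is chosen in Section 4.

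Unions of sets of nodes are written by juxtaposition. For a function $h$ on subsets of $\mathcal N$, define

$$h(X|S):=h(XS)-h(S),\qquad I_h(X;Y|S):=h(X|S)-h(X|YS).$$

An empty condition is omitted.

The relaxation has four parameters. The first is a threshold $w=2^{-r}\max|A_{ij}|$, where $r$ is an integer with $0\le r\le2\nu+2$. The others are integers $0\le\alpha_1\le\alpha_2\le\nu$ and $0\le\gamma\le2\nu$. Put

$$\mathcal E:=\{(i,j):|A_{ij}|\ge w\},\qquad c_0:=\lceil2+2\log(\nu+2)\rceil.$$

The unknowns are real numbers $h(S)$, $S\subset\mathcal N$, and a joint probability distribution of the following random variables:

- an element $z_x\in V$ for each node $x$;
- integers $t_S\in[0,\nu]$ and $l_S\in[0,2\nu]$ for each $S\subset\mathcal N$.

Write $z_S=(z_x)_{x\in S}$. The constraints are as follows, for all lines $L$, all sets of nodes, and all values $\sigma,y,t,l$.

**(L1)** $\Pr[(z_u,z_v)\in\mathcal E]=1$, $\ \Pr[z_u\in L]\le2^{-\alpha_1}$, and $\Pr[z_v\in L]\le2^{-\alpha_2}$.

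**(L2)** $h(\emptyset)=0$, $\ I_h(X;Y|S)\ge0$, $\ h(u)\le\alpha_1+c_0$, $\ h(v)\le\alpha_2+c_0$, and $h(uv)\ge\gamma$.

**(L3)** If $T'$ is the copy of $T$ over $C$ added to $\mathcal N_d$, then $(z_C,z_{T'})$ and $(z_C,z_T)$ have the same law. Moreover,

$$I_h(T';\mathcal N_d|C)=0,\qquad h(C'T')=h(C'T)\quad\text{for all }C'\subset C.$$

**(L4)** $\mathbb E\,t_S\le I_h(uv;S)+3$, and

$$\begin{aligned}\Pr[z_u\in L,\ t_S=t,\ z_S=\sigma]&\le2^{t-\alpha_1}\Pr[z_S=\sigma],\\
\Pr[z_v\in L,\ t_S=t,\ z_S=\sigma]&\le2^{t-\alpha_2}\Pr[z_S=\sigma].\end{aligned}$$

**(L5)** $\mathbb E\,l_S\ge h(uv|S)-2$, and

$$\Pr[z_{uv}=y,\ l_S=l,\ z_S=\sigma]\le2^{-l}\Pr[z_S=\sigma].$$

These constraints are linear with rational coefficients. Since $|\mathcal N|$ is constant, the system has polynomial size and can be solved in polynomial time.

Given a solution, we write $H$ and $I$ for the Shannon entropy and mutual information of the variables $z_x$. For example, $I(u;v|S)$ means $I(z_u;z_v|z_S)$. In general, $H$ and $h$ are different functions.

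### 2.2. Feasibility of the relaxation

**Lemma 1** *There are parameters with $\alpha_1\le\log\kappa$ and $\omega\le O(\nu^3)\,w2^\gamma$ for which (L1)–(L5) are feasible.*

**Proof.** Let $P$ be an optimal packing. Since $\omega\ge\max|A_{ij}|$, entries of magnitude below $\max|A_{ij}|/(2N^2)$ contribute at most $\omega/2$. Hence, for some admissible $w$, the symmetric set

$$G_0:=\{(i,j)\in P\times P:\ w\le|A_{ij}|<2w\}$$

satisfies $\omega\le O(\nu)\,w|G_0|$.

Classify the pairs $(i,j)\in G_0$ by the degrees of $i$ and $j$ in $G_0$, rounded up to powers of two $d_1$ and $d_2$. Let $G$ be a largest class, so that $|G|\ge|G_0|/(\nu+2)^2$. Reversing all pairs if necessary, we may assume $d_1\ge d_2$. Set

$$\gamma=\lfloor\log|G|\rfloor,\qquad 2^{\alpha_1}=\max\{1,2^\gamma/d_1\},\qquad 2^{\alpha_2}=\max\{1,2^\gamma/d_2\}.$$

Then $\alpha_1\le\alpha_2$ and $\omega\le O(\nu^3)w2^\gamma$.

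Draw $(z_u,z_v)$ uniformly from $G$. Each value of $z_u$ has probability at most $2^{-\alpha_1}$, and the number of possible values is at most $2|G_0|/d_1\le2^{\alpha_1+c_0}$. The same holds for $z_v$ with $\alpha_2$. In particular, $2^{\alpha_2}\le|P|\le\min\{\kappa,N\}$.

Generate the remaining variables in order of depth. For a copy $T'$ of $T$ over $C$, draw $z_{T'}$ from the conditional law of $z_T$ given $z_C$, using fresh randomness. Let $h$ be the Shannon entropy of the resulting distribution. Every line contains at most one element of $P$, so (L1)–(L3) hold.

Fix $S$, and let $\pi$ denote probabilities evaluated at the realized values. Put

$$Y=\max\{1,\ 2^{\alpha_1}\pi(z_u|z_S),\ 2^{\alpha_2}\pi(z_v|z_S)\},\qquad t_S=\lceil\log Y\rceil\le\alpha_2.$$

The line constraints in (L4) hold, again because $P$ is a packing. Let $g=\pi(z_{uv}|z_S)/\pi(z_{uv})$, so that $\mathbb E\log g=I_h(uv;S)$. Division by $g$ replaces the joint law of $z_{uv}$ and $z_S$, on its support, by the product of the two marginals. Therefore

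$$\mathbb E[Y/g]\le1+2^{\alpha_1}\sum_i\Pr[z_u=i]^2+2^{\alpha_2}\sum_j\Pr[z_v=j]^2\le3.$$

Jensen's inequality gives $\mathbb E\,t_S\le1+\log3+I_h(uv;S)$, which proves (L4).

Finally, put $p=\pi(z_{uv}|z_S)$ and $l_S=\lfloor\min\{\log(1/p),2\nu\}\rfloor$. The probability constraints in (L5) hold because $p\le2^{-l_S}$. Since $\mathbb E[1/p]\le N^2$, Jensen's inequality gives

$$\mathbb E\max\{0,\log(1/p)-2\nu\}\le\mathbb E\log\Big(1+\frac1{N^2p}\Big)\le1.$$

Thus $\mathbb E\,l_S\ge h(uv|S)-2$. **Q.E.D.**

## 3. Rounding the relaxation

Fix any solution of (L1)–(L5). It need not be the one constructed in Lemma 1.

**The Rounding Algorithm.**

- **Step 1.** Choose $S\subset\mathcal N$ and an integer $t\in[0,\nu]$ uniformly at random. For each value $\sigma$ of $z_S$ with positive probability, define
$$\begin{aligned}p_{\sigma,t}(i)&:=2^{\alpha_1-t}\Pr[z_u=i,\ t_S=t\mid z_S=\sigma],\\ p'_{\sigma,t}(i)&:=2^{\alpha_2-t}\Pr[z_v=i,\ t_S=t\mid z_S=\sigma].\end{aligned}$$

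- **Step 2.** Perform $2^t$ independent rounds. In each round, draw $\sigma$ from the law of $z_S$. Then place a red token on each $i\in V$ with probability $p_{\sigma,t}(i)/32$, and a blue token with probability $p'_{\sigma,t}(i)/32$, all independently.

- **Step 3.** A token *survives* if no other token lies on a line through its element. Let $R$ and $B$ be the sets of elements with surviving red and blue tokens, respectively.

The sets $R$ and $B$ are disjoint, and their union is a packing. By (L4) and (L1), every line $L$ satisfies

$$\sum_{i\in L}p_{\sigma,t}(i)\le1,\qquad \mathbb E_\sigma\sum_{i\in L}p_{\sigma,t}(i)\le2^{-t},\tag{3.1}$$

and the same bounds hold for $p'$.

The performance of the algorithm is governed by the quantity

$$\Lambda:=\min_{S\subset\mathcal N}\ \big\{I_h(uv;S)+I(u;v|S)\big\}.\tag{3.2}$$

Taking $S=\emptyset$ and $S=\{u\}$ shows that

$$0\le\Lambda\le I(u;v)\le\nu,\qquad \Lambda\le h(u)\le\alpha_1+c_0.\tag{3.3}$$

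**Lemma 2** *With constants depending only on $D$,*

$$\mathbb EW_1\ge\nu^{-O(1)}\,w\,2^{\alpha_1+\alpha_2-\Lambda},\qquad \mathbb EW_2\ge\nu^{-O(1)}\,w\,2^{\alpha_2+(\alpha_1-\Lambda)/2}.$$

**Proof.** Fix $S$ and $t$, and define

$$\mu(\sigma,t,j):=\sum_{i:\,(i,j)\in\mathcal E}p_{\sigma,t}(i).$$

Consider one round. Condition on its value $\sigma$ and on its placing a blue token on $j$. If that token survives, let $X$ count the surviving red tokens of the same round on elements $i$ with $(i,j)\in\mathcal E$. Otherwise let $X=0$. This blue token contributes at least $wX$ to $W_1$ and at least $w\sqrt X$ to $W_2$.

Condition further on the round placing a red token on one such $i$. The elements $i$ and $j$ share no line, and at most four lines pass through them. By (3.1), the expected number of other tokens on each line is at most $2/32$ from this round and $2/32$ from all other rounds together. So both tokens survive with probability at least $1/2$.

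It follows that $\mathbb EX\ge\mu/64$. Also $\mathbb EX^2\le\mu+\mu^2$, because $X$ is bounded by a sum of independent indicators with mean $\mu/32$. Hölder's inequality gives

$$\mathbb E\sqrt X\ge\frac{(\mathbb EX)^{3/2}}{(\mathbb EX^2)^{1/2}}=\Omega\big(\min\{\mu,\sqrt\mu\}\big).$$

Let $\mu_S:=\mu(z_S,t_S,z_v)$, a random variable under the solution of the relaxation. Note that

$$2^t\Pr[z_S=\sigma]\,p'_{\sigma,t}(j)=2^{\alpha_2}\Pr[z_S=\sigma,\ t_S=t,\ z_v=j].$$

Summing over rounds and over $j$, and averaging over $t$ and $S$, we obtain

$$\mathbb EW_1\ge\Omega\Big(\frac{w2^{\alpha_2}}\nu\Big)\sum_S\mathbb E\mu_S,\qquad
\mathbb EW_2\ge\Omega\Big(\frac{w2^{\alpha_2}}\nu\Big)\sum_S\mathbb E\min\{\mu_S,\sqrt{\mu_S}\}.\tag{3.4}$$

We next bound $\mu_S$ from below. Since $(z_u,z_v)\in\mathcal E$ almost surely, $\mu_S$ is almost surely positive. Given $(z_S,t_S,z_v)$, the numbers $p_{z_S,t_S}(i)/\mu_S$ with $(i,z_v)\in\mathcal E$ form a probability distribution whose support contains $z_u$. Gibbs' inequality therefore yields

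$$\begin{aligned}\mathbb E\log\mu_S&\ge\mathbb E\log p_{z_S,t_S}(z_u)+H(z_u|z_S,t_S,z_v)\\
&=\alpha_1-\mathbb E\,t_S-H(z_u,t_S|z_S)+H(z_u|z_S,t_S,z_v)\\
&\ge\alpha_1-I_h(uv;S)-I(u;v|S)-3-2\log(\nu+1).\end{aligned}\tag{3.5}$$

The last step uses (L4) and the fact that $t_S$ takes at most $\nu+1$ values. Let $S^*$ attain the minimum in (3.2). By Jensen's inequality,

$$\mathbb E\mu_{S^*}\ge\nu^{-O(1)}2^{\alpha_1-\Lambda},\qquad \mathbb E\sqrt{\mu_{S^*}}\ge\nu^{-O(1)}2^{(\alpha_1-\Lambda)/2}.$$

Together with (3.4), this proves the bound on $W_1$.

For $S=\{u\}$, the function $p_{\sigma,t}$ is supported on one element, so $\mu_S\le1$. For this $S$, (3.5) and (L2) give $\mathbb E\mu_S\ge\nu^{-O(1)}$. Hence the second sum in (3.4) is at least $\nu^{-O(1)}$. It is also at least $\mathbb E\sqrt{\mu_{S^*}}-1$. Combining these two bounds shows that it is at least $\nu^{-O(1)}\mathbb E\sqrt{\mu_{S^*}}$, which proves the bound on $W_2$. **Q.E.D.**

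## 4. An information inequality

It remains to bound $\Lambda$. For $s\ge1$, define

$$\Psi_s(X;T|S):=I(X;T|S)-s\,I_h(X;T|S).$$

We regard $I$ as a gain and $I_h$ as a cost paid at price $s$. We shall enlarge $S$ whenever this is profitable for the pair $uv$, while lowering the price slowly. The copy constraints ensure that a profit for one node can be turned into a profit for the pair.

**Lemma 3** *Let $S,T\subset\mathcal N_d$, and let $T'\subset\mathcal N_{d+1}$ be the copy of $T$ over $Su$. Then*

$$\Psi_s(uv;T'|S)\ge\Psi_s(u;T|S).$$

*The same holds with $u$ and $v$ interchanged.*

**Proof.** By (L3), $I(uv;T'|S)\ge I(u;T'|S)=I(u;T|S)$. By (L2) and (L3),

$$0\le I_h(T';v|Su)\le I_h(T';\mathcal N_d|Su)=0.$$

Hence $I_h(uv;T'|S)=I_h(u;T'|S)=I_h(u;T|S)$. **Q.E.D.**

Fix an integer $m\ge4$, and put

$$K=m^2,\qquad \eta=\nu/m^3,\qquad s_k=1+(K-k)/m\quad(0\le k\le K).$$

Define $\ell_K=1$ and $\ell_{k-1}=2m^3\ell_k+1$. We take the depth of the relaxation to be $D=(2m^3+1)\ell_0$.

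**Theorem 2** *With this depth, every solution of (L1)–(L5) satisfies, for all $\tau\in[1,4]$,*

$$2\tau\Lambda\le2\nu-h(uv)+\tau^2I_h(u;v)+O(\nu/m+\log\nu),\tag{4.1}$$

*where the implied constant is absolute.*

**Proof.** Start with $S=\emptyset$ and $d=0$, and run phases $k=0,\dots,K$. In phase $k$, repeat the following step as long as possible: choose $T\subset\mathcal N_{d+\ell_k}$ with $\Psi_{s_k}(uv;T|S)>\eta$, replace $S$ by $ST$, and increase $d$ by $\ell_k$. Let $S_k$ and $d_k$ be the values at the end of the phase, and let $S_{-1}=\emptyset$. This process is used only in the analysis.

Each step increases $I(uv;S)$ by more than $\eta$, and $I(uv;S)\le2\nu$. So there are at most $2m^3$ steps in all, and depth $D$ suffices. Moreover, $S_k\subset\mathcal N_{d_k}$, and $d_k+1\le d_{k-1}+\ell_{k-1}$ for $k\ge1$.

Thus the copies of $S_k$ over $S_{k-1}u$ and over $S_{k-1}v$ were available when phase $k-1$ stopped. By Lemma 3,

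$$\Psi_{s_{k-1}}(u;S_k|S_{k-1})\le\eta,\qquad \Psi_{s_{k-1}}(v;S_k|S_{k-1})\le\eta\qquad(1\le k\le K).\tag{4.2}$$

Write

$$a_k=I_h(uv;S_k),\quad b_k=I(uv;S_k),\quad \theta_k=I_h(u;v|S_k),\quad J_k=I(u;v|S_k).$$

These numbers are nonnegative, and $a_k$ is nondecreasing. By (3.2), $a_k+J_k\ge\Lambda$. We shall bound a sum of the $a_k$ and a weighted sum of the $J_k$.

*The sum of the $a_k$.* Every step was profitable, so the chain rule gives

$$b_k-b_{k-1}\ge s_k(a_k-a_{k-1})\qquad(0\le k\le K).\tag{4.3}$$

In particular, $a_0\le2\nu/m$ and $a_K\le2\nu$. Summing (4.3) by parts, with $s_K=1$, we obtain

$$\frac1m\sum_{k=0}^{K-1}a_k\le b_K-a_K=H(uv)-h(uv)-\big(H(uv|S_K)-h(uv|S_K)\big).$$

For any $S$, (L5) gives $H(z_{uv},l_S|z_S)\ge\mathbb E\,l_S\ge h(uv|S)-2$. Hence $H(uv|S)\ge h(uv|S)-O(\log\nu)$. Also $H(uv)\le2\nu-I(u;v)\le2\nu-\Lambda$. Therefore

$$\Lambda+\frac1m\sum_{k=0}^{K-1}a_k\le2\nu-h(uv)+O(\log\nu).\tag{4.4}$$

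*The sum of the $J_k$.* For $S\subset T$, we have the identity

$$I(u;v|S)-I(u;v|T)=I(u;T|S)+I(v;T|S)-I(uv;T|S).\tag{4.5}$$

It holds for $I_h$ as well, and hence for $\Psi_s$. Apply it to $\Psi_{s_{k-1}}$ with $S=S_{k-1}$ and $T=S_k$. By (4.3), $\Psi_{s_{k-1}}(uv;S_k|S_{k-1})\ge-(a_k-a_{k-1})/m$. Together with (4.2), this gives

$$(J_{k-1}-J_k)-s_{k-1}(\theta_{k-1}-\theta_k)\le2\eta+(a_k-a_{k-1})/m.$$

Dividing by $s_{k-1}\ge1$ and summing yields

$$\sum_{k=1}^K\frac{J_{k-1}-J_k}{s_{k-1}}\le\theta_0-\theta_K+\frac{4\nu}m.$$

By (4.5) for $I_h$, we have $\theta_0\le I_h(u;v)+a_0$. Lemma 3 with $S=S_K$ and $T=\{v\}$, together with the stopping rule of phase $K$, gives $J_K\le\theta_K+\eta$. Add these two inequalities to the preceding one, sum by parts, and discard the nonnegative term $J_0/s_0$. The result is

$$\frac1m\sum_{k=1}^K\frac{J_k}{s_ks_{k-1}}\le I_h(u;v)+\frac{7\nu}m.\tag{4.6}$$

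*Combining the bounds.* Add $\tau^2$ times (4.6) to (4.4). Since $a_k+J_k\ge\Lambda$, the left side of the sum is at least

$$\Lambda\Big(1+\frac1m\sum_{k=1}^{K-1}\min\Big\{1,\frac{\tau^2}{s_{k-1}^2}\Big\}\Big)
\ge\Lambda\Big(1+\int_{1+2/m}^{m}\min\Big\{1,\frac{\tau^2}{s^2}\Big\}\,ds\Big)
\ge\Lambda\Big(2\tau-\frac{2+\tau^2}m\Big).$$

As $\Lambda\le\nu$, inequality (4.1) follows. **Q.E.D.**

**Proof of Theorem 1.** Choose the parameters $(w,\alpha_1,\alpha_2,\gamma)$ uniformly from their $O(\nu^4)$ possible values. If the relaxation is feasible, find a solution and round it. Otherwise return empty sets. At the cost of a factor $O(\nu^4)$, we may assume that the parameters are those of Lemma 1.

Write $\lesssim$ for an inequality that holds up to an additive error $O(\nu/m)+O_m(\log\nu)$, where the first constant is absolute. Put $\vartheta=\alpha_1+\alpha_2-\gamma$. By (L2), $I_h(u;v)\lesssim\vartheta$ and $-h(uv)\le\vartheta-2\alpha_1$. Theorem 2 therefore gives

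$$2\tau\Lambda-(\tau^2+1)\vartheta\lesssim2(\nu-\alpha_1).\tag{4.7}$$

By Lemmas 1 and 2,

$$\log\frac{\omega}{\mathbb EW_1}\lesssim\Lambda-\vartheta,\qquad \log\frac{\omega}{\mathbb EW_2}\lesssim\frac{\alpha_1+\Lambda-2\vartheta}2.$$

First take $\tau=1+\sqrt2$, so that $\tau^2+1=2\tau+2$. Since $\Lambda\lesssim\alpha_1$ by (3.3), inequality (4.7) gives

$$\Lambda-\vartheta\lesssim\frac{\nu}{\tau+1}=\Big(1-\frac1{\sqrt2}\Big)\nu.$$

Next take $\tau=2+\sqrt3$, so that $\tau^2+1=4\tau$. Then (4.7) gives $\Lambda-2\vartheta\lesssim(2-\sqrt3)(\nu-\alpha_1)$. Since $\alpha_1\le\log\kappa$,

$$\frac{\alpha_1+\Lambda-2\vartheta}2\lesssim\frac{\sqrt3-1}2\log\kappa+\frac{2-\sqrt3}2\,\nu.$$

If $m$ is a sufficiently large multiple of $1/\delta$, the total error is at most $\delta\nu+O_\delta(1)$. This proves (2.1) and (2.2). **Q.E.D.**

## 5. The QP problem over the assignment polytope

We now return to (QP). Here and in Section 6, we convert expectations into probabilities by repetition. A random variable in $[0,M]$ with mean at least $M/T$ is at least $M/(2T)$ with probability at least $1/(2T)$. So the best of $\lceil2T\rceil$ independent runs reaches this value with probability greater than $1/2$.

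**Theorem 3** *For every fixed $\delta>0$ there are a constant $c_\delta>0$ and a randomized polynomial-time algorithm that returns a feasible point of (QP) which, with probability at least $1/2$, is a $\big(1-c_\delta\,n^{-(3-\sqrt3)/2-\delta}\big)$-minimizer.*

**Proof.** We may assume $n\ge2$. Let $x^0\in\mathcal F$ have all entries equal to $1/n$. Let $\Pi$ be the orthogonal projection onto the matrices with zero row and column sums:

$$(\Pi x)_{ab}=x_{ab}-\frac1n\sum_{b'}x_{ab'}-\frac1n\sum_{a'}x_{a'b}+\frac1{n^2}\sum_{a',b'}x_{a'b'}.\tag{5.1}$$

Put $\hat Q=\Pi Q\Pi$ and $g=Qx^0+c$. For $x\in\mathcal F$ we have $\Pi x=x-x^0$, and so

$$q(x)=q(x^0)+g^T(x-x^0)+\tfrac12x^T\hat Qx.$$

If $\hat Q=0$, the problem is a linear program. Otherwise let $V$ consist of two disjoint $n\times n$ grids, whose lines are their rows and columns, and let

$$A=\begin{pmatrix}0&\hat Q\\ \hat Q&0\end{pmatrix}.$$

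Then $N=2n^2$ and $\kappa=2n$. Every point of $\mathcal F$ is a convex combination of permutation matrices, so $|x^T\hat Qx|\le\omega$ on $\mathcal F$. With $\lambda:=\max_{x\in\mathcal F}|g^T(x-x^0)|$, we have

$$\bar z-\underline z\le2\lambda+\omega.\tag{5.2}$$

Apply Theorem 1 with $\delta/2$. Draw independent uniform signs $\xi_i$, $i\in R$, and put

$$Z=\sum_{j\in B}\Big|\sum_{i\in R}\xi_iA_{ij}\Big|.$$

Khintchine's inequality states that $\mathbb E|\sum_i\xi_ia_i|\ge3^{-1/2}(\sum_ia_i^2)^{1/2}$ for all real $a_i$. With (2.2), it gives

$$\mathbb EZ\ge\Omega\big(n^{-(3-\sqrt3)/2-\delta}\big)\,\omega.\tag{5.3}$$

Split $R$ into four parts according to the grid and the sign $\xi_i$. Split $B$ according to the grid and the sign of $\sum_i\xi_iA_{ij}$. This writes $Z$ as a sum of sixteen terms. Each is zero or has the form $\pm x^T\hat Qy$, where $x$ and $y$ are 0–1 matrices with at most one 1 in each row and column. We can therefore find such $x,y$ with $|x^T\hat Qy|\ge Z/16$.

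By (5.1), all entries of $d=\Pi x/4$ and $d'=\Pi y/4$ are at least $-1/(2n)$. Hence $x^0+d$, $x^0+d'$ and $x^0+d+d'$ belong to $\mathcal F$, and

$$q(x^0+d+d')-q(x^0+d)-q(x^0+d')+q(x^0)=x^T\hat Qy/16.$$

By linear programming, find $x^0+f\in\mathcal F$ with $|g^Tf|=\lambda$. Then

$$4q(x^0+f/2)-q(x^0+f)-3q(x^0)=g^Tf.$$

Six feasible points appear in these two identities. Let $\hat x$ be one with the least value of $q$, and let $\Delta=\bar z-q(\hat x)$. All six values lie in an interval of length $\Delta$. The identities therefore imply $\Delta\ge Z/512$ and $\Delta\ge\lambda/4$. By (5.2) and (5.3),

$$\mathbb E\Delta\ge\Omega\big(n^{-(3-\sqrt3)/2-\delta}\big)(\bar z-\underline z).$$

Since $0\le\Delta\le\bar z-\underline z$, repetition completes the proof. **Q.E.D.**

## 6. The quadratic assignment and constraint satisfaction problems

With nonnegative coefficients, the bound (2.1) gives integral solutions and a guarantee relative to the optimal value.

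### 6.1. The maximum quadratic assignment problem

**Theorem 4** *For every fixed $\delta>0$ there is a randomized polynomial-time algorithm with the following property. Given a rational $n^2\times n^2$ matrix $Q$ with nonnegative entries, it returns a permutation matrix $x$. With probability at least $1/2$, the value $x^TQx$ is within a factor $O(n^{2-\sqrt2+\delta})$ of its maximum over all permutation matrices.*

**Proof.** We may assume that $Q$ is symmetric and $n\ge2$. Let $V$ be the $n\times n$ grid, with its rows and columns as lines. Obtain $A$ from $Q$ by setting to zero all entries whose indices share a line, including the diagonal.

For a permutation matrix $x$,

$$x^TQx=x^TAx+\sum_{i\in V}Q_{ii}x_i.$$

The second term is maximized exactly by solving a linear assignment problem. The first term is at most $\omega$. If $A\ne0$, apply Theorem 1 with $N=n^2$ and $\delta/2$, and extend the packing $R\cup B$ to a permutation matrix. By nonnegativity, its value is at least $W_1$. The better of the two permutations has the stated guarantee in expectation, by (2.1). Repetition completes the proof. **Q.E.D.**

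### 6.2. The Max 2-CSP problem

An instance of Max 2-CSP has $k$ variables and a finite alphabet $\Sigma$. For each pair $a<b$ of variables, it gives a table $f_{ab}:\Sigma\times\Sigma\to\mathbb Q_{\ge0}$. The goal is to maximize $\sum_{a<b}f_{ab}(y_a,y_b)$ over $y\in\Sigma^k$. The instance need not be satisfiable, dense or random.

**Theorem 5** *For every fixed $\delta>0$ there is a randomized polynomial-time algorithm that, with probability at least $1/2$, approximates Max 2-CSP with nonnegative weights within a factor $O(N^{1-1/\sqrt2+\delta})$, where $N=k|\Sigma|$.*

**Proof.** Instances with $N<4$ or with all tables zero are trivial. Let $V=\{1,\dots,k\}\times\Sigma$, with one line $\{a\}\times\Sigma$ for each variable $a$. Define a symmetric matrix by $A_{(a,y),(b,y')}=f_{ab}(y,y')/2$ for $a<b$, with zero entries for $a=b$.

Packings are exactly the partial labelings. Extending a partial labeling cannot decrease its value, so $\omega$ is the optimal value. Any labeling that extends $R\cup B$ has value at least $W_1$. The result follows from (2.1) and repetition. **Q.E.D.**
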